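# Sharp Deformation Stability of Transversal Pooling Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** King, Mixon, Perlmutter, and Ver Hoef bounded the change in one pooled wavelet coefficient under an affine perturbation. We bound the $L^2$ change in the entire output of a transversal pooling network under a Lipschitz deformation, uniformly over positions and scales. For a randomly placed pooling grid, the bound improves with the width of the grid, at a rate that we prove optimal. We also show that our hypothesis on the group is necessary, and we compute the optimal Lipschitz constant of a single coefficient for every affine group.

## 1 Introduction

A neural network for images should report which features are present without depending too much on their exact positions. Max pooling is the usual means to this end. The *transversal pooling neural networks* (TraPNets) of King, Mixon, Perlmutter, and Ver Hoef [KMPV26] extend it to a closed group $G$ of affine maps of $\mathbb R^d$. An input $f$ is converted into wavelet coefficients $\Psi f(g)=\langle f,\psi_g\rangle$, which are pooled by $\Xi F(\lambda)=\sup_{h\in H}F(\lambda h)$.

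Their main theorem [KMPV26, Theorem 3.3] concerns templates $\psi\in W^{1,2}$ with $|x|\nabla\psi\in L^2$. For $g=(A,b)\in G$ with $\det A>0$, it gives
$$
|\Xi\Psi(g\cdot f)(\lambda)-\Xi\Psi f(\lambda)|\le \sup_{h\in H}\Big(C_A\big\||x|\nabla\psi_{\lambda h}\big\|+\tfrac12|\ln\det A|\,\|\psi\|+|A^{-1}b|\,\|\nabla\psi_{\lambda h}\|\Big)\|f\|, \tag{1}
$$
where $C_A$ is an explicit measure of the distance from $A$ to $I$. Three considerations lead us to seek a stronger result:

- (a) a classifier receives the whole output of a deep network, rather than one coefficient of its first layer;
- (b) most perturbations of real images are not affine; and
- (c) a stability bound should reflect the benefit of pooling, whereas the right-hand side of (1) can only grow when $H$ is enlarged.

To illustrate (c), place a very fine detail in the middle of a large pooling window. A shift by many times the size of the detail changes its wavelet coefficients completely, yet leaves their maximum over the window unchanged. The shift matters only when the detail is near the edge of the window. In this paper, we turn this observation into an estimate that addresses (a), (b), and (c) together. Tightening (1), treating non-affine deformations, and treating complete networks are all posed as problems in [KMPV26, Section 5].

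### 1.1 Related Work

#### 1.1.1 Stability to Deformations

Mallat [Mal12] proved that scattering transforms are stable to $C^2$ deformations, and Nicola and Trapasso [NT22] lowered the regularity to $C^{1+\alpha}$. Bietti and Mairal [BM19] treated convolutional kernel networks. In these works, invariance comes from linear averaging. Gao, Lin, and Zhu [GLZ21] studied roto-scale-translation equivariant networks, using a norm that takes a supremum over scales and measuring displacement against filter size.

More recently, Getter and Trapasso [GT26] showed that anisotropic wave-packet scattering is unstable on $L^2$, but stable to Lipschitz deformations on suitable Sobolev spaces. Chung [Chu26] obtained scale-uniform bounds for $C^2$ deformations of the line, for a network built from random dyadic lattices. None of these estimates extracts a gain from a maximum.

We borrow several tools. Separating a commutator error from a displacement error is Mallat's strategy. Removing a local translation and then applying a $T(1)$ argument also appears in [Chu26]. Our version rests on a standard square function estimate of Christ–Journé type [CJ87], and on Wilson's device of taking a supremum over a class of templates [Wil07].

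#### 1.1.2 Max Pooling

Wiatowski et al. [WTS+16] allow max pooling as a Lipschitz layer, with deformation stability inherited from the regularity of the input. Leterme et al. [LPPA22], following an idea of Waldspurger, study shifts of max-pooled Gabor-like coefficients under probabilistic hypotheses on the input. Our estimates hold for every $L^2$ input. In some of them we average over the position of the pooling grid, as in cycle spinning [CD95].

### 1.2 Overview and Roadmap

**Walls and stability.** Let $\Phi$ be a TraPNet ending in a pooling layer. Let $\Sigma\subseteq\mathbb R^d$ be the union of the spatial boundaries of its pooling cells, and let $s_0\ge0$ be its finest scale. For $\varphi=\mathrm{id}+\tau$ with $\varepsilon=\operatorname{Lip}(\tau)\le\frac12$, our main theorem gives
$$
\|\Phi(\varphi\cdot f)-\Phi f\|_{L^2(\Lambda)}\le C\left\|\left(\varepsilon+\min\Big\{1,\frac{|\tau|}{s_0+\operatorname{dist}(\cdot,\Sigma)}\Big\}\right)f\right\|.
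$$
Now pool wavelet coefficients over a randomly placed grid of width $c\geq s_0$, and allow displacements of size at most $t\le c$. We show that the worst root-mean-square error for a unit input has exact order
$$
\varepsilon+\frac{t}{\sqrt{c\,(s_0+t)}}. \tag{2}
$$

**Contributions.**

1. We prove the estimate above for every group of bounded eccentricity (Theorem 3.1). This includes all six examples in [KMPV26]. On a bounded range of scales, $\psi$ need only be Lipschitz and compactly supported. For uniformity over all scales, we assume one more derivative and mean zero. We do not track numerical constants.
2. We show that pooling over all rotations replaces $\varepsilon$ by the strain of the deformation (Proposition 3.9).
3. We prove that (2) is optimal and that bounded eccentricity is necessary (Theorem 4.1 and Proposition 4.2).
4. For every $G$, under exactly the template hypotheses of (1), we find the optimal Lipschitz constant of one coefficient along affine and non-affine flows (Theorem 4.3).

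**Roadmap.** Section 2 fixes notation. Section 3 proves the main theorem and applies it to examples. Section 4 treats optimality. A standard lemma is proved in Appendix A.

## 2 Networks and Pooling Cells

### 2.1 Setup and Notation

Functions are real-valued. We write $\|\cdot\|$ for the $L^2(\mathbb R^d)$ norm of a function and the operator norm of a matrix, and $|\cdot|$ for Euclidean length and Lebesgue measure.

A bi-Lipschitz homeomorphism $\varphi$ of $\mathbb R^d$, with $J_\varphi=|\det D\varphi|$, acts unitarily by
$$
\varphi\cdot f=J_{\varphi^{-1}}^{1/2}\,(f\circ\varphi^{-1}).
$$
For an affine map $g=(A,b):x\mapsto Ax+b$, this is the quasiregular representation. We write $\psi_g=g\cdot\psi$ and $u_{b,s}(x)=s^{-d/2}u((x-b)/s)$.

A *deformation* is a map $\varphi=\mathrm{id}+\tau$ with $\varepsilon:=\operatorname{Lip}(\tau)\le\frac12$. Then $\varphi^{\pm1}$ are $2$-Lipschitz and $|J_{\varphi^{\pm1}}-1|\le C_d\varepsilon$. The displacement $\tau$ may be unbounded, so every $(A,b)$ with $\|A-I\|\le\frac12$ is a deformation.

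Let $G$ be a closed group of affine maps, and let $L$ be the group of their linear parts. The *scale* of $(A,b)$ is $\|A\|$. We say that $G$ has *bounded eccentricity* if
$$
\kappa:=\sup_{A\in L}\|A\|\,\|A^{-1}\|<\infty.
$$
Every group of similitudes has $\kappa=1$.

A *TraPNet* $\mathcal N$ consists of $\Psi$ followed by finitely many layers, possibly none. Each layer acts on functions on a closed subgroup of $G$ and is one of the following:

- a pointwise $1$-Lipschitz activation that vanishes at $0$;
- a convolution $\Upsilon F(g)=\int F(gk)\upsilon(k)\,dk$ with respect to left Haar measure, where $\upsilon\in L^1$;
- a pooling layer $\Xi$ onto a closed cocompact subgroup, with precompact transversal $H$.

We assume that the filters $\upsilon$ in $\mathcal N$ have compact support. The output $\mathcal Nf$ is a continuous function on a closed subgroup $\Gamma\le G$, and $\mathcal N$ is $\Gamma$-equivariant [KMPV26, Corollary 2.4].

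### 2.2 Cells, Walls, and Overlap

Let $(\Lambda,\mu)$ be a measure space indexing nonempty *cells* $E_\lambda\subseteq\Gamma$. We study
$$
\Phi f(\lambda)=\sup_{g\in E_\lambda}\mathcal Nf(g),
$$
which we assume is measurable in $\lambda$. This covers both pooling operators of [KMPV26]. Singleton cells give $\Phi=\mathcal N$.

The *finest scale* $s_0$ is the infimum of the scales occurring in the cells. The set of *walls* is
$$
\Sigma=\bigcup_{\lambda,A}\partial\{b\in\mathbb R^d:(A,b)\in E_\lambda\},
$$
with boundaries taken in $\mathbb R^d$.

For a half-open dyadic cube $Q$ of side $\ell(Q)$, put $W_Q=Q\times(\ell(Q)/2,\ell(Q)]$. These boxes partition $\mathbb R^d\times(0,\infty)$. A cell *meets* $W_Q$ if it contains some $(A,b)$ with $(b,\|A\|)\in W_Q$. The *overlap* is
$$
M=\sup_Q\mu^*\{\lambda:E_\lambda\text{ meets }W_Q\},
$$
where $\mu^*$ is outer measure. We check in Section 3.2 that $M$ is finite for the standard choices of cells.

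## 3 Deformation Stability of Transversal Pooling

### 3.1 Stability of the Entire Output

**Theorem 3.1 (Deformation Stability of $\Phi$).** *Suppose that $G$ has bounded eccentricity, $M<\infty$, and $\psi$ has compact support. Assume either that*

*(i) $\psi$ is Lipschitz and all scales in the cells lie in $[s_0,Ts_0]$, or that*

*(ii) $\nabla\psi$ is Lipschitz and $\int\psi=0$.*

*Then for every deformation $\varphi=\mathrm{id}+\tau$ and every $f\in L^2(\mathbb R^d)$,*
$$
\|\Phi(\varphi\cdot f)-\Phi f\|_{L^2(\mu)}\le C\sqrt M\,\|(\varepsilon+w)f\|,\qquad w(x)=\min\Big\{1,\frac{|\tau(x)|}{s_0+\operatorname{dist}(x,\Sigma)}\Big\}, \tag{3}
$$
*where $w=1$ if the denominator vanishes. The constant $C$ depends only on $G$ and $\mathcal N$, and on $T$ in case (i).*

Taking $\mu$ to be a point mass also gives
$$
\sup_\lambda|\Phi(\varphi\cdot f)(\lambda)-\Phi f(\lambda)|\le C\|(\varepsilon+w)f\|. \tag{4}
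$$

The proof uses four lemmas. We present them in case (ii) and treat case (i) at the end. Let $\Theta$ be the set of $C^1$ functions supported in $B(0,R)$ that have mean zero and $1$-Lipschitz gradient. The first lemma fixes $R$ and reduces the network to linear measurements.

**Lemma 3.2.** *There are constants $R,C$ and extensions $F_f$ of $\mathcal Nf$ to $L\times\mathbb R^d$ such that, for all $f,f',A,b,b'$ and with $s=\|A\|$,*
$$
|F_{f'}(A,b')-F_f(A,b)|\le C\sup_{\theta\in\Theta}|\langle f',\theta_{b',s}\rangle-\langle f,\theta_{b,s}\rangle|.
$$

*Proof.* Each layer $\mathcal L$ satisfies
$$
|\mathcal LF(g)-\mathcal LF'(g)|\le C\sup_{gV}|F-F'|,
$$
where $V$ is $\{e\}$, $\operatorname{supp}\upsilon$, or $\overline H$. By induction, there is a compact $V\subseteq G$ with
$$
|\mathcal Nf'(e)-\mathcal Nf(e)|\le C\sup_{v\in V}|\langle f'-f,\psi_v\rangle|.
$$
Define $F_f(g)=\mathcal N(g^{-1}\cdot f)(e)$. By equivariance, $F_f=\mathcal Nf$ on $\Gamma$. Apply the last inequality to $(A,b')^{-1}\cdot f'$ and $(A,b)^{-1}\cdot f$, and note that
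$$
\psi_{(A,b)v}=(\psi_{(A/s,0)v})_{b,s}.
$$
By bounded eccentricity, the maps $(A/s,0)v$ range over a precompact subset of the affine group. Hence the templates $\psi_{(A/s,0)v}$ lie in a fixed multiple of $\Theta$ once $R$ is large enough. ∎

Call $u$ a *$K$-bump for $Q$* if it is supported in the concentric cube $KQ$ and
$$
|u(x)-u(y)|\le K\ell(Q)^{-(d+1)/2}|x-y|^{1/2}\qquad\text{for all }x,y.
$$
If $u$ is Lipschitz with compact support and $(b,s)\in W_Q$, then $u_{b,s}$ is a $K$-bump for $Q$. Here $K$ depends only on $d$, $\operatorname{Lip}(u)$, and the radius of a ball about $0$ containing the support. The next lemma is standard (cf. [CJ87]) and is proved in Appendix A.

**Lemma 3.3.** *For each dyadic cube $Q$, let $u_Q$ be a $K$-bump for $Q$. Suppose that $\sum_{Q\subseteq Q_0}(\int u_Q)^2\le K|Q_0|$ for every dyadic cube $Q_0$. Then $\sum_Q\langle f,u_Q\rangle^2\le C_{d,K}\|f\|^2$ for all $f\in L^2$.*

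For a function $\eta$ on $\mathbb R^d\times(0,\infty)$, put
$$
\|\eta\|_W^2=\sum_Q\sup_{W_Q}\eta^2.
$$
Each of the sets $\varphi^{\pm1}(Q)$ meets boundedly many dyadic cubes of side $\ell(Q)$, so
$$
\|\eta(\varphi^{\pm1}(\cdot),\cdot)\|_W\le C\|\eta\|_W. \tag{5}
$$
When $\eta$ is a supremum over $\Theta$, we bound $\|\eta\|_W$ by making an arbitrary *selection* of one $(b,s)\in W_Q$ and one $\theta\in\Theta$ for each $Q$. We suppress their dependence on $Q$. Lemma 3.3 shows that $(b,s)\mapsto\sup_\theta|\langle f,\theta_{b,s}\rangle|$ has $W$-norm at most $C\|f\|$. By (5), every selection therefore satisfies
$$
\sum_Q\langle f,\theta_{b,s}\rangle^2+\sum_Q\langle f,\theta_{\varphi(b),s}\rangle^2\le C\|f\|^2. \tag{6}
$$

The third lemma is a commutator estimate. It says that a deformation essentially carries the coefficients at $b$ to $\varphi(b)$.

**Lemma 3.4.** *The function $\alpha(b,s)=\sup_{\theta\in\Theta}|\langle\varphi\cdot f,\theta_{\varphi(b),s}\rangle-\langle f,\theta_{b,s}\rangle|$ satisfies $\|\alpha\|_W\le C\varepsilon\|f\|$.*

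*Proof.* If $\varepsilon=0$, then $\varphi$ is a translation and $\alpha=0$. Otherwise, make a selection and put $u_Q=\theta_{\varphi(b),s}\circ\varphi-\theta_{b,s}$. A change of variables gives
$$
\langle\varphi\cdot f,\theta_{\varphi(b),s}\rangle-\langle f,\theta_{b,s}\rangle=\langle J_\varphi^{1/2}f,u_Q\rangle+\langle(J_\varphi^{1/2}-1)f,\theta_{b,s}\rangle.
$$
By (6), the squares of the last terms sum to at most $C\varepsilon^2\|f\|^2$. It remains to show that Lemma 3.3 applies to the functions $u_Q/\varepsilon$.

We have $u_Q=u_{b,s}$, where
$$
u(y)=\theta(y+\gamma(y))-\theta(y),\qquad \gamma(y)=\frac{\tau(b+sy)-\tau(b)}{s}.
$$
Since $\gamma(0)=0$ and $\operatorname{Lip}(\gamma)\le\varepsilon\le\frac12$, the function $u$ is supported in $B(0,2R)$. Almost everywhere on this ball,
$$
|\nabla u|\le|\gamma|+\varepsilon\|\nabla\theta\|_\infty\le C\varepsilon.
$$
Thus $u_Q/\varepsilon$ is a $C$-bump for $Q$.

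Another change of variables gives $\int u_Q=\langle J_{\varphi^{-1}}-1,\theta_{\varphi(b),s}\rangle$. For $Q\subseteq Q_0$, the functions $\theta_{\varphi(b),s}$ are supported in a single ball $B$ of radius $C\ell(Q_0)$. Applying (6) to $(J_{\varphi^{-1}}-1)\mathbf 1_B$ yields
$$
\sum_{Q\subseteq Q_0}\Big(\int u_Q\Big)^2\le C\varepsilon^2|Q_0|,
$$
as required. ∎

The last lemma bounds the cost of moving the coefficients that could cross a wall.

**Lemma 3.5.** *Let $\beta(b,s)=\sup_{\theta\in\Theta}|\langle f,\theta_{\varphi(b),s}-\theta_{b,s}\rangle|$ if $s\ge s_0$ and $\operatorname{dist}(b,\Sigma)\le3|\tau(b)|$, and let $\beta(b,s)=0$ otherwise. Then $\|\beta\|_W\le C\|(\varepsilon+w)f\|$.*

*Proof.* Make a selection, and discard the cubes for which $\beta(b,s)=0$. For the remaining cubes, put
$$
t=|\tau(b)|>0,\qquad r_Q=\min\{1,t/s\},\qquad u_Q=\theta_{\varphi(b),s}-\theta_{b,s}.
$$
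If $t\le s$, then $u_Q/r_Q$ is a $C$-bump of mean zero, because $\nabla\theta$ is Lipschitz. If $t>s$, then $r_Q=1$. Using Lemma 3.3 for the first kind of cube and (6) for the second, we get
$$
\sum_Q r_Q^{-2}\langle h,u_Q\rangle^2\le C\|h\|^2\qquad\text{for every }h\in L^2. \tag{7}
$$

We claim that, with $C_0=4(R+5)$,
$$
r_Q\le C_0(\varepsilon+w(x))\qquad\text{for every }x\in\operatorname{supp}u_Q. \tag{8}
$$
This is immediate if $t\le4R\varepsilon s$, so assume otherwise. The point $x$ lies within $Rs$ of $b$ or of $\varphi(b)$. Since $|\tau(\varphi(b))|\ge t/2$, we have
$$
|\tau(x)|\ge t/2-\varepsilon Rs\ge t/4.
$$
Moreover,
$$
s_0+\operatorname{dist}(x,\Sigma)\le s+Rs+4t\le(R+5)\max\{s,t\}.
$$
Hence $w(x)\ge r_Q/C_0$, which proves (8).

For $n\ge0$, let $\mathcal Q_n$ consist of the cubes with $2^{-n-1}<r_Q\le2^{-n}$, and let
$$
\Omega_n=\{x:C_0(\varepsilon+w(x))>2^{-n-1}\}.
$$
By (8), $u_Q$ is supported in $\Omega_n$ whenever $Q\in\mathcal Q_n$. Applying (7) to $h=f\mathbf 1_{\Omega_n}$ and summing over $n$ gives
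$$
\sum_Q\langle f,u_Q\rangle^2\le C\int f^2\sum_{n\ge0}4^{-n}\mathbf 1_{\Omega_n}\le C\int(\varepsilon+w)^2f^2.
$$
The last step sums a geometric series at each point. ∎

*Proof of Theorem 3.1.* Fix $\lambda$, write $E=E_\lambda$, and put $E'=\{(A,b):(A,\varphi(b))\in E\}$. Then
$$
\Phi(\varphi\cdot f)(\lambda)=\sup_{(A,b)\in E'}F_{\varphi\cdot f}(A,\varphi(b)),
$$
so Lemma 3.2 gives
$$
\Big|\Phi(\varphi\cdot f)(\lambda)-\sup_{E'}F_f\Big|\le C\sup_{(A,b)\in E'}\alpha(b,\|A\|). \tag{9}
$$

Next we compare $\sup_{E'}F_f$ with $\sup_EF_f=\Phi f(\lambda)$. A point of $E\cap E'$ contributes the same value to both suprema. Every other point of $E\cup E'$ belongs to a pair $(A,b)\in E'$, $(A,\varphi(b))\in E$. Put $P=\{y:(A,y)\in E\}$, so that $\varphi(b)\in P$ and $\partial P\subseteq\Sigma$.

- If $(A,b)\notin E$, then $b\notin P$. The segment from $b$ to $\varphi(b)$ meets $\partial P$, and so $\operatorname{dist}(b,\Sigma)\le|\tau(b)|$.
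- If $(A,\varphi(b))\notin E'$, then $\varphi(\varphi(b))\notin P$. The segment from $\varphi(b)$ to $\varphi(\varphi(b))$ meets $\partial P$, and so $\operatorname{dist}(b,\Sigma)\le|\tau(b)|+|\tau(\varphi(b))|\le3|\tau(b)|$.

In either case, Lemma 3.2 shows that the values of $F_f$ at the two members of the pair differ by at most $C\beta(b,\|A\|)$. Therefore
$$
\Big|\sup_{E'}F_f-\Phi f(\lambda)\Big|\le C\sup_{(A,b)\in E'}\beta(b,\|A\|). \tag{10}
$$

Put $\eta(b,s)=(\alpha+\beta)(\varphi^{-1}(b),s)$. Together, (9) and (10) imply
$$
|\Phi(\varphi\cdot f)(\lambda)-\Phi f(\lambda)|^2\le C\sum_{Q:\ E_\lambda\text{ meets }W_Q}\ \sup_{W_Q}\eta^2.
$$
The integral of the left-hand side over $\Lambda$ is thus at most $CM\|\eta\|_W^2$. Now (5) and Lemmas 3.4 and 3.5 prove (3) in case (ii).

In case (i), let $\Theta$ instead consist of all $1$-Lipschitz functions supported in $B(0,R)$. The proof of Lemma 3.2 is unchanged. Only cubes with $s_0\le\ell(Q)<2Ts_0$ occur in the last display, so we restrict all sums to these. They have at most $2+\log_2T$ different sizes. By Cauchy–Schwarz and the bounded overlap of the cubes $KQ$ of each size,
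$$
\sum_Q\langle f,u_Q\rangle^2\le C_{d,K}(2+\log_2T)\|f\|^2
$$
whenever $|u_Q|\le K|Q|^{-1/2}\mathbf 1_{KQ}$. We applied Lemma 3.3 to three families: $\theta_{b,s}$ in (6), $u_Q/\varepsilon$ in Lemma 3.4, and $u_Q/r_Q$ with $t\le s$ in Lemma 3.5. Each satisfies this size condition because $\theta$ is Lipschitz. Substituting the last inequality for Lemma 3.3 completes the proof. ∎

### 3.2 Examples of Deformation Stability

Throughout Sections 3.2 and 3.3, $G$ and $\psi$ satisfy the hypotheses of Theorem 3.1.

**Example 3.6 (Subgroups and complete networks).** Let $\Lambda\le\Gamma$ be a closed subgroup with left Haar measure $\mu$, and let $E_\lambda=\lambda H$ with $H$ precompact. If the positions and scales of $g,g'\in G$ lie in the same box $W_Q$, then $g^{-1}g'$ belongs to the compact set
$$
V_0=\{(B,y)\in G:\|B^{\pm1}\|\le2\kappa,\ |y|\le2\kappa\sqrt d\}.
$$
The indices of the cells meeting $W_Q$ therefore lie in one left translate of $\Lambda\cap\overline HV_0\overline H^{-1}$. Hence $M<\infty$, and Theorem 3.1 applies to complete TraPNets.

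If $\Lambda$ is discrete, we may also append further layers without moving the walls. Activations are $1$-Lipschitz on $\ell^2$, and so are pooling layers, since their cells are disjoint. Thus (3) persists, multiplied only by the $\ell^2$ operator norms of the appended convolutions. Their filters need not have compact support.

When $G$ consists of rotations or isotropic dilations, $\Sigma=\{0\}$. Every deformation fixing the origin then has $w\le\varepsilon$ almost everywhere, so the entire output changes by at most $C\varepsilon\|f\|$.

**Example 3.7 (Grid pooling).** Let $\Gamma=L'\ltimes\mathbb R^d$, and let $\Lambda_D\le L'$ be discrete with precompact transversal $H_D$. Retain any nonempty subset $\Lambda'\subseteq\Lambda_D$. For a width $c>0$ and an offset $z\in[0,c)^d$, let $\Phi_z$ be defined by the cells
$$
E_{\lambda_D,k}=\lambda_DH_D\times\big(z+ck+[0,c)^d\big),\qquad \lambda_D\in\Lambda',\ k\in\mathbb Z^d.
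$$
Give this cell the mass $\min\{1,(c/\|\lambda_D\|)^d\}$. This is counting measure at scales below $c$, and it compensates for oversampling at coarser scales.

By the argument in Example 3.6, the cells meeting $W_Q$ involve boundedly many $\lambda_D$, each with norm comparable to $\ell(Q)$. Also, $Q$ meets at most $(2+\ell(Q)/c)^d$ grid cubes. Hence $M$ is bounded independently of $c$, $z$, and $\Lambda'$.

**Corollary 3.8.** *In Example 3.7, let $z$ be uniformly distributed. Then*
$$
\mathbb E\,\|\Phi_z(\varphi\cdot f)-\Phi_zf\|_{L^2(\mu)}^2\le C\int\Big(\varepsilon^2+\frac{|\tau(x)|^2}{c\,(s_0+|\tau(x)|)}\Big)f(x)^2\,dx,
$$
*where $0/0=0$ and $C$ is independent of $c$ and $s_0$.*

*Proof.* Fix $x$ with $t=|\tau(x)|>0$. The distance $\rho$ from $x$ to the walls is the minimum of $d$ independent uniform variables on $[0,c/2]$, so its density is at most $2d/c$. Since $w(x)\le2t/(s_0+t+\rho)$,
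$$
\mathbb E\,w(x)^2\le\frac{2d}{c}\int_0^\infty\frac{4t^2\,d\rho}{(s_0+t+\rho)^2}=\frac{8d\,t^2}{c\,(s_0+t)}. \tag{11}
$$
If $t=0$, then $w(x)=0$ almost surely. Now square (3) and take expectations. ∎

For the translation group with $c\ge1$, a shift by $b$ changes the entire output by at most $C|b|c^{-1/2}\|f\|$ in root mean square. By comparison, the bound for one coefficient in [KMPV26, Example 3.9] grows like $c^{d/2}$.

For direct similitudes in case (ii), with all scales retained, we obtain $C(\varepsilon+\sqrt{\|\tau\|_\infty/c})\|f\|$. The constant for one coefficient in [KMPV26, Example 3.16] is unbounded in both position and scale.

### 3.3 Deformations with Large Local Rotations

Pooling over rotations reduces the term $\varepsilon$ as well.

**Proposition 3.9.** *In Theorem 3.1, suppose that $d\ge2$ and that every cell is invariant under $(A,b)\mapsto(UA,b)$ for all $U\in\operatorname{SO}(d)$. Let $\varphi$ be a homeomorphism such that $\varphi^{\pm1}$ are $2$-Lipschitz, $t=\|\varphi-\mathrm{id}\|_\infty<\infty$, and*
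$$
\operatorname{dist}(D\varphi,\operatorname{SO}(d))\le\delta\le\tfrac12\quad\text{almost everywhere}.
$$
*Then (3) holds with $\delta$ in place of $\varepsilon$ and $t$ in place of $|\tau(x)|$.*

*Proof.* We use the geometric rigidity theorem [FJM02] in its $L^p$ form [CS06, Section 2.4]. For a ball $B$ and $1<p<\infty$, every $u\in W^{1,p}(B;\mathbb R^d)$ admits $U\in\operatorname{SO}(d)$ with
$$
\|Du-U\|_{L^p(B)}\le C_{d,p}\|\operatorname{dist}(Du,\operatorname{SO}(d))\|_{L^p(B)}.
$$
Apply this with $p=2d$ to $u(y)=\varphi(b+sy)/s$ on $B(0,3R)$. By Morrey's inequality, we obtain $U=U(b,s)$ such that
$$
\gamma(y)=s^{-1}U^{-1}(\varphi(b+sy)-\varphi(b))-y
$$
has $C^{1/2}$ norm at most $C\delta$ on that ball.

In Lemma 3.4, replace $\theta_{\varphi(b),s}$ by $(U\cdot\theta)_{\varphi(b),s}$, noting that $U\cdot\theta\in\Theta$. The function $u$ in its proof becomes
$$
\theta(y+\gamma(y))-\theta(y).
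$$
It is supported in $B(0,2R)$ and bounded by $C\delta$, which suffices in case (i). In case (ii), it equals $\gamma(y)\cdot\int_0^1\nabla\theta(y+r\gamma(y))\,dr$. The second factor is bounded and Lipschitz, so $u$ has $C^{1/2}$ norm at most $C\delta$. Since $|J_{\varphi^{\pm1}}-1|\le C\delta$, the rest of that proof gives $\|\alpha\|_W\le C\delta\|f\|$.

The proof of Lemma 3.2 gives
$$
|F_{\varphi\cdot f}(UA,\varphi(b))-F_f(A,b)|\le C\alpha(b,\|A\|).
$$
By the invariance of the cells, $(A,b)\mapsto(U(b,\|A\|)A,\varphi(b))$ maps $E'$ onto $E$. Thus (9) still holds.

Finally, define $\beta$ using the condition $\operatorname{dist}(b,\Sigma)\le3t$, so that (10) holds. In Lemma 3.5, take $r_Q=\min\{1,t/s\}$ with this constant $t$. Then (7) is unchanged, and (8) follows directly from $s_0+\operatorname{dist}(x,\Sigma)\le(R+5)\max\{s,t\}$. We conclude as in Theorem 3.1. ∎

For example, consider the planar vortex that rotates each circle of radius $r\le r_0$ by the angle $\min\{\pi,\delta\ln(r_0/r)\}$ and fixes all other points. It turns its core upside down, so $\operatorname{Lip}(\tau)\ge2$. Proposition 3.9 nevertheless applies, with strain $\delta$ and $t\le2r_0$.

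## 4 Optimality

In this section $\mathcal N=\Psi$. In Section 4.1, we take $G=L\ltimes\mathbb R^d$, normalize $\|\psi\|=1$, assume $\operatorname{supp}\psi\subseteq B(0,R)$, and put $K=\sup_{h,h'\in H_D}\|h^{-1}h'\|$.

### 4.1 Lower Bounds

Our upper bounds have the correct order for every nonzero template to which they apply.

**Theorem 4.1 (Optimal Rates).** *In Example 3.7, let $s_0\le c$, $0<t\le c$, and $0\le\varepsilon\le\frac12$. Take suprema over all $\|f\|\le1$ and all deformations with $\operatorname{Lip}(\tau)\le\varepsilon$ and $\|\tau\|_\infty\le t$. Then*
$$
\sup\Big(\mathbb E\,\|\Phi_z(\varphi\cdot f)-\Phi_zf\|_{L^2(\mu)}^2\Big)^{1/2}\asymp\varepsilon+\frac{t}{\sqrt{c\,(s_0+t)}},
$$
*while for each fixed $z$,*
$$
\sup\|\Phi_z(\varphi\cdot f)-\Phi_zf\|_{L^2(\mu)}\asymp\varepsilon+\frac{t}{s_0+t}.
$$
*The implied constants are independent of $\varepsilon$, $t$, $c$, $s_0$, and $z$.*

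*Proof.* The upper bounds follow from Corollary 3.8 and Theorem 3.1. For the lower bounds, we treat the two terms separately.

Choose a retained set $D=\lambda_DH_D$ containing a matrix $A$ with $\|A\|\le s_0+t$. Since $\|A\|\le2c$, the cells over $D$ have mass bounded below by a positive constant $\mu_0$. Put $u=\psi_{(A,0)}$ and
$$
m(y)=\sup\{\Psi u(A',b):A'\in D,\ b\in y+[0,c)^d\}.
$$
By Cauchy–Schwarz, $m=1$ on $(-c,0]^d$. Comparing supports shows that $m(y)=0$ when $y_1\ge\rho:=(1+K)R(s_0+t)$. Hence, for $y_2,\dots,y_d\in(-c,0]$,
$$
\int_{-t}^{\rho}\big(m(y)-m(y+te_1)\big)\,dy_1=t. \tag{12}
$$

Take $f=u$ and $\varphi(x)=x-te_1$. The coefficient indexed by $(\lambda_D,k)$ changes from $m(z+ck)$ to $m(z+ck+te_1)$. By (12) and Cauchy–Schwarz, the mean square error is at least
$$
\frac{\mu_0}{c^{d}}\int_{\mathbb R^d}|m(y)-m(y+te_1)|^2\,dy\ge\frac{\mu_0\,t^2}{c\,(\rho+t)}.
$$
Equation (12) also provides a point $y$ where the difference is at least $t/(\rho+t)$. Translating $u$ by $z-y$ realizes this difference on any prescribed grid. This gives both terms involving $t$.

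For the term $\varepsilon$, take
$$
\tau_n(x)=\varepsilon n^{-1}\sin(nx_1)e_1,\qquad f_n(x)=\cos(nx_1)u(x),
$$
and $\varphi_n=\mathrm{id}+\tau_n$. These are admissible for large $n$. For every $z$, the cell containing $(A,0)$ lies in the compact set $\overline D\times[-c,c]^d$. Since $f_n\to0$ weakly, $\Psi f_n\to0$ uniformly on this set. On the other hand,
$$
\Psi(\varphi_n\cdot f_n)(A,0)=\int\cos(nx_1)\sqrt{1+\varepsilon\cos(nx_1)}\;u(x)\,u(\varphi_n(x))\,dx.
$$
As $n\to\infty$, this converges to
$$
\frac1{2\pi}\int_0^{2\pi}\cos\xi\,\sqrt{1+\varepsilon\cos\xi}\,d\xi=\frac1{2\pi}\int_0^{2\pi}\frac{\varepsilon\cos^2\xi\,d\xi}{1+\sqrt{1+\varepsilon\cos\xi}}\ge\frac\varepsilon5.
$$
So one coefficient of mass at least $\mu_0$ changes by at least $\varepsilon/5-o(1)$, uniformly in $z$. ∎

We next show that bounded eccentricity cannot be dropped. The obstruction is a spatial counterpart of the wave-packet instability in [GT26].

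**Proposition 4.2.** *Suppose that $G$ has unbounded eccentricity and $\psi$ is bounded. Let $\Lambda_D\le L$ be closed with precompact transversal $H_D$, and use the grid cells of Example 3.7 for all $\lambda_D\in\Lambda_D$. For every $\delta>0$, there are a unit vector $f$ and a deformation with $\operatorname{Lip}(\tau)\le\delta$ and $\|\tau\|_\infty\le\delta$ such that*
$$
\sup_\lambda|\Phi_z(\varphi\cdot f)(\lambda)-\Phi_zf(\lambda)|\ge\tfrac12\qquad\text{for all }c\text{ and }z.
$$

*Proof.* Let $A\in L$ have singular value decomposition $A=\sum a_iu_iv_i^\top$, with $a_1\ge\dots\ge a_d$. We can make $a_d/a_1$ arbitrarily small. The least singular values of $A$ and $A^{-1}$ have product $a_d/a_1$. Replacing $A$ by $A^{-1}$ if necessary, we may therefore assume $a_d\le(a_d/a_1)^{1/2}$.

Let $\chi(r)=\max\{-R,\min\{r,R\}\}$. For $n>0$, put
$$
f=\psi_{(A,0)},\qquad \tau(x)=n\,a_d\,\chi(\langle x,u_1\rangle/a_1)\,u_d.
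$$
Then $\operatorname{Lip}(\tau)=na_d/a_1$ and $\|\tau\|_\infty=nRa_d$. On $A\,B(0,R)$, the map $\varphi$ equals $ASA^{-1}$, where $S=I+nv_dv_1^\top$. Hence $\varphi\cdot f=\psi_{(AS,0)}$.

On the cell containing $(A,0)$, the pooled coefficient of $f$ is $1$. For $(A',b)$ in this cell,
$$
\Psi(\varphi\cdot f)(A',b)=\langle\psi_{(S,0)},\psi_{(A^{-1}A',A^{-1}b)}\rangle.
$$
The second function has norm $1$ and is supported in a ball $B'$ of radius $KR$. If $|y|\le R$ and $Sy\in B'$, then $\langle y,v_1\rangle$ lies in a fixed interval of length $2(K+1)R/n$. Since $\det S=1$, Cauchy–Schwarz bounds the inner product by
$$
\|\psi\|_\infty\big((K+1)(2R)^d/n\big)^{1/2}.
$$
Choose $n$ so that this is at most $\frac12$, and then choose $A$ with $a_d/a_1$ sufficiently small. ∎

By (11), the mean square of the right-hand side of (4) tends to $0$ with $\delta$. Thus, for nonzero templates as in case (ii), *the estimate (4) holds for grid pooling over all of $G$ if and only if $G$ has bounded eccentricity.*

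### 4.2 The Optimal Constant for One Coefficient

We now return to the setting of (1). Let $G$ be arbitrary, let $E\subseteq G$ be a precompact cell, and assume only that $\psi\in W^{1,2}$ and $|x|\nabla\psi\in L^2$. Put
$$
p(f)=\max_{g\in\overline E}\langle f,\psi_g\rangle,\qquad \omega(\varphi)=\sup_{\|f\|\le1}|p(\varphi\cdot f)-p(f)|.
$$
Unitarity gives $\omega(\varphi^{-1})=\omega(\varphi)$ and $\omega(\varphi\circ\varphi')\le\omega(\varphi)+\omega(\varphi')$.

For a $C^1$ vector field $v$ with bounded derivative, let $X_vu=v\cdot\nabla u+\frac12(\operatorname{div}v)u$. For $g\in\overline E$, let $\mathcal C_g\subseteq L^2$ be the closed convex cone generated by $\{\psi_k-\psi_g:k\in\overline E\}$.

**Theorem 4.3 (Optimal Lipschitz Constant).** *Let $\varphi_r$ be the flow of $v$, and put*
$$
N(v)=\sup_{g\in\overline E}\ \max_\pm\ \operatorname{dist}(\pm X_v\psi_g,\mathcal C_g).
$$
*Then $\omega(\varphi_r)\le|r|N(v)$ for all $r\in\mathbb R$, and $\omega(\varphi_r)/|r|\to N(v)$ as $r\to0$.*

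*Proof.* We use the envelope argument of Danskin [Dan67]. The distance from $u$ to a closed convex cone is the maximum of $\langle f,u\rangle$ over the unit ball of the polar cone. The polar of $\mathcal C_g$ is $\{f:p(f)=\langle f,\psi_g\rangle\}$. Hence
$$
N(v)=\sup\{|\langle f,X_v\psi_g\rangle|:\|f\|\le1,\ g\in\overline E,\ p(f)=\langle f,\psi_g\rangle\}. \tag{13}
$$

The operators $U_ru=\varphi_r^{-1}\cdot u$ form a strongly continuous unitary group. For $u\in C_c^\infty$, the chain rule and Liouville's formula give
$$
U_ru-u=\int_0^rU_qX_vu\,dq.
$$
Since $|v(x)|\le C(1+|x|)$, cutting off and mollifying extends this identity to every $\psi_g$. The norms $\|X_v\psi_g\|$ are bounded for $g\in\overline E$.

It follows that, for $\|f\|\le1$, the function
$$
m(r)=p(\varphi_r\cdot f)=\max_{g\in\overline E}\langle f,U_r\psi_g\rangle
$$
is Lipschitz. Suppose that it is differentiable at $r$, and let $g$ attain the maximum there. The nonnegative function $q\mapsto m(q)-\langle f,U_q\psi_g\rangle$ vanishes at $q=r$. Therefore $m'(r)=\langle\varphi_r\cdot f,X_v\psi_g\rangle$, and (13) gives $|m'(r)|\le N(v)$. Integration proves the upper bound.

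Conversely, take $f$ and $g$ as in (13), and give $r$ the sign of $\langle f,X_v\psi_g\rangle$. Then
$$
\omega(\varphi_r)\ge\langle f,U_r\psi_g-\psi_g\rangle=|r|\,|\langle f,X_v\psi_g\rangle|+o(r).
$$
Since $\omega(\varphi_r)$ is even in $r$, the limit follows. ∎

To compare with (1), replace each cone by $\{0\}$, which gives $N(v)\le\sup_g\|X_v\psi_g\|$. Factor $(A,b)=(U,0)(P,0)(I,A^{-1}b)$ using the polar decomposition, as in [KMPV26]. Subadditivity of $\omega$ then returns (1), with the supremum taken term by term.

The cones record the effect of pooling. If the flow lies in $G$ and $g$ is interior to $E$ in $G$, then $\pm X_v\psi_g\in\mathcal C_g$. So only the boundary of the cell contributes, and the gain there can be arbitrarily large.

**Example 4.4 (Oscillating templates).** Let $G=\mathbb R$, $E=[0,c)$, and $\psi(x)=a(x)\cos(nx)$, with a fixed nonzero $a\in C_c^2$. As $n\to\infty$, the constant in (1) is $\|\psi'\|\asymp n$. We claim that the optimal constant is $O(\sqrt n)$, in keeping with the mechanism described in [LPPA22].

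By (13), we must bound $|F'|$ at a maximizer of $F=\Psi f$ on $[0,c]$, where $\|f\|\le1$. At an interior maximizer, $F'=0$. Suppose the maximizer is $c$, so that $F'(c)\ge0$. For $0\le r\le2\pi/n\le c$, periodicity of the cosine gives
$$
F(c+r)\le F(c+r-2\pi/n)+2\pi\|a'\|/n\le F(c)+C/n.
$$
Since $|F''|\le Cn^2$, Taylor's theorem yields $rF'(c)\le C/n+Cn^2r^2$. Taking $r=n^{-3/2}$ proves the claim at $c$. The endpoint $0$ is symmetric.

## 5 Conclusion

Under the hypotheses of Theorem 3.1, we have shown that

- the entire output of a TraPNet is stable to Lipschitz deformations;
- the cost of a displacement is governed by the distance to the walls of the pooling cells; and
- the resulting rates for grid pooling are optimal.

Several questions remain. For groups of unbounded eccentricity, such as shearlet groups, one could seek a version of (3) for Sobolev inputs, in the spirit of [GT26]. It would also be useful to find the best dependence of the constant in (3) on the layers that precede pooling, and to treat templates without compact support.

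## Appendix A. Proof of Lemma 3.3

It suffices to treat finite families of cubes. A $K$-bump satisfies $|u_Q|\le C|Q|^{-1/2}$.

First suppose that every $u_Q$ has mean zero. Let $\ell(Q')=2^n\ell(Q)$ with $n\ge0$. Subtracting from $u_{Q'}$ its value at the center of $Q$ gives
$$
|\langle u_Q,u_{Q'}\rangle|\le C2^{-n(d+1)/2}.
$$
The inner product vanishes unless $KQ$ meets $KQ'$. A given cube interacts in this way with at most $C$ cubes that are $2^n$ times larger, and at most $C2^{nd}$ cubes that are $2^n$ times smaller. Hence
$$
\sum_{Q'}|\langle u_Q,u_{Q'}\rangle|\,|Q'|^{1/2}\le C|Q|^{1/2}\sum_{n\ge0}2^{-n/2}.
$$
By Schur's test, the Gram matrix has norm at most $C$. This is the desired inequality.

In general, put $m_Q=\int u_Q$, so that $m_Q^2\le K|Q|$. Fix a nonnegative smooth function of integral $1$ supported in the unit cube, and let $\zeta_Q$ be its rescaling to $Q$, still with integral $1$. Then $u_Q-m_Q\zeta_Q$ is a $C$-bump of mean zero, to which the first case applies.

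It remains to bound $\sum_Q m_Q^2a_Q^2$, where $a_Q=|Q|^{-1}\int_Q|f|$. Let $f^*$ be the dyadic maximal function of $f$. For $y>0$, the maximal cubes in our family with $a_Q>y$ are disjoint and lie in $\{f^*>y\}$. The hypothesis therefore gives
$$
\sum_{Q:\ a_Q>y}m_Q^2\le K\,|\{f^*>y\}|.
$$
Integrating against $2y\,dy$ and applying the dyadic maximal inequality, we obtain
$$
\sum_Qm_Q^2a_Q^2\le K\|f^*\|^2\le4K\|f\|^2.\qquad∎
$$
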